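\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Convergence Time of Selfish Load Balancing on Identical Machines and of Selfish Bin Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how long selfish agents can keep moving in the load balancing game on identical machines. With $n$ weighted items, the longest sequence of best responses has length $n^{(1+o(1))\sqrt n}$. Best-response dynamics therefore converge in subexponential time in every order of play. The previous bounds, from 2003, were $2^{\Omega(\sqrt n)}$ and $2^n-1$. For any fixed number $m\ge2$ of machines, the answer is $\Theta(n^{2m-2})$.

We then answer the convergence questions that Cao and Yang asked about selfish bin covering. Best responses can cycle in that game. If play starts with at most one uncovered bin and unpaid agents move first, they converge, and the worst case is again $n^{(1+o(1))\sqrt n}$. A strong Nash equilibrium can always be reached by $n/2$ group migrations, while the shortest route to a modified strong Nash equilibrium can be exponentially long.
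\end{abstract}

\section{Introduction}

In the {\it selfish bin covering} game (SBC for short) of Cao and Yang \cite{cy09}, there are $n$ items with positive integer sizes $a_1,\dots,a_n$, all smaller than a volume $b$. Each item is controlled by an agent, who chooses a bin for it. A bin is {\it covered} when its load, the total size of its items, is at least $b$. The members of a covered bin share a profit of 1 in proportion to their sizes, and all other agents are {\it unpaid}.

Once all agents are paid, each of them simply wants its bin to have the least possible load. This is the {\it load balancing game on identical machines} \cite{kp99}, one of the basic models of algorithmic game theory.

An equilibrium describes a decentralized system only if the agents can get there. The standard model of how they do so is {\it best-response dynamics}: one unsatisfied agent at a time moves to the place that is best for it. Nobody controls the order of the moves, so the natural measure is the length of the longest such sequence. Cao and Yang asked whether best-response algorithms for SBC end in polynomial time. They also asked whether a strong Nash equilibrium (SNE) and their modified strong Nash equilibrium (M-SNE) can be reached in polynomially many migrations.

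A quantitative answer to the first question requires one for identical machines. Let $T(n,m)$ be the maximum length of a sequence of best responses with at most $n$ items on at most $m$ identical machines. The maximum ranges over all sizes, initial assignments and orders of play. Let $T(n)=\max_m T(n,m)$. To our knowledge, the best bounds have been those of \cite{ekm07,fglmr03},
$$2^{\Omega(\sqrt n)}\le T(n)\le 2^n-1 .$$
Our main result is that neither bound has the right order, and that
$$T(n)=n^{(1+o(1))\sqrt n}.$$

The upper bound combines two facts. A part of the sequence in which few machines receive items must be short. Also, a machine never receives an item twice while holding the same set, so a machine that receives often must usually hold many items. Few machines can do this at the same time. The lower bound comes from a recursive construction that matches this trade-off, including the constant in the exponent.

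Table 1 lists the results. All bounds are for worst-case instances. The rows for SBC refer to a rational initial partition, as defined in Section 3.

\begin{table}[!h]
\caption{Main Results}
\centering
\begin{tabular}{l|l|l}
\hline
Game & Process & Number of moves\\
\hline
Identical machines & best responses, worst order & $n^{(1+o(1))\sqrt n}$\\
 & the same, with $m\ge2$ fixed & $\Theta(n^{2m-2})$\\
 & improving moves, worst sequence & $2^{\Theta(n)}$\\
\hline
SBC & best responses, worst order & can cycle\\
 & the same, with unpaid agents first & $n^{(1+o(1))\sqrt n}$\\
 & best responses, random order & $2^{\Omega(\sqrt n)}$ expected\\
 & shortest route to an SNE & at most $n/2$\\
 & shortest route to an M-SNE & $2^{\Theta(n)}$\\
\hline
\end{tabular}
\end{table}

\section{Related work}

{\bf Best responses on identical machines} were studied by Feldmann et al.\ \cite{fglmr03} and by Even-Dar, Kesselman and Mansour \cite{ekm07}. These are the closest earlier works. Feldmann et al.\ give the two bounds on $T(n)$ quoted above. Even-Dar et al.\ show that letting the smallest unsatisfied item move can take $\Omega((n/K)^K/K!)$ moves on $K+1$ machines. This is $2^{\Omega(\sqrt n)}$ for the best $K$, and $\Omega(n^{m-1})$ for fixed $m$. They also show that some orders are fast: largest item first takes at most $n$ moves, and a random order takes $O(n^2)$ in expectation.

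We use two ideas from these papers. The first is that a best response can only unsettle smaller items, which is Lemma 1(a,b) below. The second is to let large items restart a process on much smaller ones.

{\bf Local search for the makespan} considers moves out of a most loaded machine. Jumps from such a machine to a least loaded one end after $O(n^2)$ steps \cite{bhw97}, and this is tight \cite{hv03}. Exchanges of three items can take exponentially many steps, even on two machines \cite{rsv24}. In the game, items leave any machine, and only one item moves at a time.

{\bf Selfish bin packing} was introduced by Bil\`o \cite{b06}. When the cost of a bin is shared equally, D\'osa and Epstein \cite{de18} found the exact worst-case number of improving moves, which is $\Theta(n^{3/2})$.

{\bf Selfish bin covering} was analyzed in \cite{cy09} under six equilibrium concepts. For one of them, FNE(I), the dynamics are shown there to take $O(n^2)$ moves. Computing an SNE or an M-SNE is shown to be NP-hard. This does not decide how many migrations are needed, since a single group migration may be hard to find.

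\section{Notations and preliminaries}

We number the items so that $a_1\le\dots\le a_n$. We write $s(X)$ for the total size of a set $X$ of items, and also for the load of a bin or machine $X$.

In SBC, agent $j$ in bin $B$ gets $a_j/s(B)$ if $s(B)\ge b$, and 0 otherwise. Empty bins are always available. A {\it best response} is a move of one agent that strictly increases its payoff, by as much as possible. A partition in which no agent has such a move is a {\it Nash equilibrium} (NE). Following \cite{cy09}, a covered bin is {\it minimal covered} if removing any one item uncovers it. A partition is {\it reasonable} if at most one nonempty bin is uncovered. It is {\it rational} if, in addition, every covered bin is minimal covered.

On identical machines, a move of item $j$ from $X$ to $Y$ is {\it improving} if
$$s(X)-a_j>s(Y).$$
It is a {\it best response} if moreover the {\it target} $Y$ is a least loaded machine. We say that $Y$ {\it receives} $j$. A {\it block} is a set of consecutive moves of a sequence.

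In the constructions we give each machine an integer {\it base load}, possibly negative, which is added to its load. Adding one constant to all base loads changes nothing. Base loads can thus be made positive, and then replaced by one extra item per machine.

We write $\binom{a}{\le d}=\sum_{i=0}^{d}\binom ai$. For $1\le d\le a$ this is at most $(ea/d)^d$, and the latter expression increases with $d$ on $(0,a]$.

\begin{lemma}
Every sequence of best responses on identical machines has the following properties.

(a) The minimum load never decreases.

(b) If item $i$ leaves $X$, and $j$ is the last item that $X$ received before this move, then $i<j$.

(c) The sets of items that a machine holds just before its receipts are all different.

(d) At most $n$ machines ever receive an item.
\end{lemma}

\begin{proof}
After a move, both machines involved have loads above the previous minimum. This gives (a).

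Suppose that $X$ receives $j$ when its load is $\lambda$, which is then the minimum load. Until its next receipt, the load of $X$ is at most $\lambda+a_j$. It also stays strictly above $\lambda$, because every departure leaves $X$ above the current minimum, which is at least $\lambda$. An item $i$ that leaves in this period therefore has $a_i<a_j$, which gives (b). The loads of $X$ just before its receipts are strictly increasing, which gives (c). Finally, $X$ is never empty after its first receipt, which gives (d). \qed
\end{proof}

\section{Nash equilibrium on identical machines}

\subsection{Blocks with few targets}

For $r\ge1$ and $k\ge0$, let
$$F(r,k)=\sum_{i=0}^{r-1}\binom{k+i}{2i}.$$
This function is nondecreasing in both arguments, and $F(1,k)=F(r,0)=1$. Pascal's rule and the identity $\sum_{j=0}^{k-1}\binom{j+i}{2i}=\binom{k+i}{2i+1}$ give
\begin{equation}\label{rec}
F(r,k)=F(r,k-1)+\sum_{j=0}^{k-1}F(r-1,j)\qquad(r\ge2,\ k\ge1).
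\end{equation}
The terms of $F(r,n)$ with $i>n$ vanish, so
\begin{equation}\label{est}
F(r,n)\le\binom{2n}{\le 2r-2}.
\end{equation}

\begin{lemma}
Let $\sigma$ be a block of best responses in which only items from $\{1,\dots,k\}$ move, and all targets lie in a set $\mathcal R$ of $r\ge1$ machines. Let $S$ be the set of items that leave a machine outside $\mathcal R$ during $\sigma$. Then
$$|\sigma|+1\le F(r,k)+\sum_{j\in S}F(r,j-1).$$
In particular, $|\sigma|+1\le(n+1)F(r,n)$.
\end{lemma}

\begin{proof}
Each item of $S$ leaves a machine outside $\mathcal R$ exactly once, since it cannot return to one. If $r=1$, every move starts outside $\mathcal R$, so $|\sigma|=|S|$ and the claim holds. It also holds for $k=0$.

We use induction on $k$, for all $r$ at once. Let $r\ge2$ and $k\ge1$. If item $k$ does not move, the claim follows from the case $k-1$. Otherwise, by Lemma 1(b), item $k$ can only leave a machine that has received nothing earlier in $\sigma$. In particular it moves exactly once, say from machine $X$. Let $\sigma'$ and $\sigma''$ be the blocks before and after this move. Then
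$$|\sigma|+1=(|\sigma'|+1)+(|\sigma''|+1).$$

{\bf Case 1.} $X\notin\mathcal R$. Then $k\in S$. The items that leave machines outside $\mathcal R$ in $\sigma'$ and in $\sigma''$ form disjoint subsets of $S\setminus\{k\}$. By induction,
$$|\sigma|+1\le 2F(r,k-1)+\sum_{j\in S\setminus\{k\}}F(r,j-1)=F(r,k-1)+\sum_{j\in S}F(r,j-1).$$

{\bf Case 2.} $X\in\mathcal R$. All targets of $\sigma'$ lie in $\mathcal R\setminus\{X\}$. By induction,
$$|\sigma'|+1\le F(r-1,k-1)+\sum_{j=1}^{k-1}F(r-1,j-1)=\sum_{j=0}^{k-1}F(r-1,j).$$
Also by induction, $|\sigma''|+1\le F(r,k-1)+\sum_{j\in S}F(r,j-1)$. Adding the two bounds and using (\ref{rec}) proves the claim. \qed
\end{proof}

\subsection{The upper bound}

\begin{lemma}
$T(n)\le(n+1)^3(17n)^{\sqrt n}$.
\end{lemma}

\begin{proof}
Fix a finite sequence of best responses. Time $t$ is the moment just before move $t$. Suppose that machine $X$ is the target of move $t$ or of a later move. The {\it residue} of $X$ at time $t$ is the set of items that it holds just before the first such move. The other machines have no residue. We make three observations.

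(i) The residue of $X$ at time $t$ is a subset of the items on $X$ at time $t$. So the residues at any one time are pairwise disjoint.

(ii) A move changes, or removes, only the residue of its target.

(iii) For every $k$, there are at most $n\binom{n}{\le k}$ moves whose target has a residue of at most $k$ items at the time of the move. This follows from Lemma 1(c,d).

Let $d=\lfloor\sqrt n\rfloor$. For $0\le r\le d$, call a machine {\it $r$-heavy} if its residue has more than $2(d-r)$ items. Say that move $t$ has {\it type $r$} if at most $r$ machines are $r$-heavy at time $t$.

Every move has at least one type. Otherwise, for each $r$, the $(r+1)$-th largest residue at that time has at least $2(d-r)+1$ items. By (i), this would give
$$n\ge\sum_{r=0}^d\bigl(2(d-r)+1\bigr)=(d+1)^2>n.$$

Now fix $r$. Call a move a {\it cut} if its target is not $r$-heavy. By (iii), the number $c$ of cuts is at most $n\binom{n}{\le 2d-2r}$. The remaining moves form at most $c+1$ blocks, in which every target is $r$-heavy. By (ii), the set of $r$-heavy machines can only shrink during such a block.

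Hence, from the first move of type $r$ in a block to the end of that block, there are at most $r$ different targets. By Lemma 2 and (\ref{est}), the block has fewer than $(n+1)\binom{2n}{\le 2r}$ moves of type $r$. For $r=0$ it has none. Including the cuts, the number of moves of type $r$ is at most
\begin{align*}
(c+1)(n+1)\binom{2n}{\le 2r}&\le(n+1)^2\binom{n}{\le 2d-2r}\binom{2n}{\le 2r}\\
&\le(n+1)^2\binom{3n}{\le 2d}.
\end{align*}
There are $d+1\le n+1$ types, and $\binom{3n}{\le 2d}\le(3e\sqrt n/2)^{2\sqrt n}\le(17n)^{\sqrt n}$. \qed
\end{proof}

\subsection{The lower bound}

By Lemma 1(c), a process can be repeated only at higher loads. The difficulty is to raise many machines by the same amount, many times, without spending a new item on each machine each time. We do this with a chain of items that is shifted by one position whenever a single new item arrives.

\begin{definition}
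A {\em program} consists of machines with integer base loads, items that all start on one machine called the {\em source}, and a sequence of best responses, such that:

(1) the target of each move is the only least loaded machine;

(2) the final loads are pairwise distinct, and the source has the largest one.
\end{definition}

\begin{lemma}
Let $q\ge0$ and $R\ge1$. From a program of length $T$ on $q+1$ machines, one can build a program of length at least $R^2(T+1)$ on $q+2$ machines, with at most $2q+5R$ additional items.
\end{lemma}

\begin{proof}
The machines are $P$, $Q$ and $q$ {\it ordinary} machines. There are two stages. Each builds a program with source $P$ that runs an {\it inner} program $R$ times.

In Stage 1 the inner program is the given one. Its source is $Q$, and it does not use $P$. In Stage 2 the inner program is the result of Stage 1. We will see that in it $P$ never receives, and $Q$ has the second largest final load.

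\medskip
{\bf Common setting.} In both stages, we can number the ordinary machines of the inner program so that the final loads satisfy
\begin{equation}\label{order}
f_{q-1}<\dots<f_1<f_0<f_Q.
\end{equation}
Let $\beta_X$ denote the inner base load of machine $X$. If $q\ge1$, we add a constant to all of them so that $\beta_0=0$. Let $D$ be one more than the sum of $\max_X|\beta_X|$ and the total size of the inner items, and put $U=10D$.

The {\it outer load} of a machine in the new program is its load without the inner items. The new items include the {\it links} $c_1,\dots,c_{q-1}$, of sizes
$$c_i=iU+\beta_i.$$
We say that $Q$ is {\it at level $\lambda$} if its outer load is $\lambda+\beta_Q$. The ordinary machines are {\it at level $\lambda$} if they can be numbered $0,\dots,q-1$ so that machine $i$ has outer load $\lambda+\beta_i$ and, for $i\ge1$, holds $c_i$. A machine at level $\lambda$ has load in $[\lambda-D,\lambda+D]$, wherever the inner items are.

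We use four procedures. In each of them, every move is improving and goes to the only least loaded machine.

{\it Load.} Ordinary machine $i$ has base load $-iU$ in the new program. Machine $P$ sends $c_{q-1},\dots,c_1$, in this order, to machines $q-1,\dots,1$. This brings the ordinary machines to level 0. It is valid provided that the loads of $P$ and $Q$ stay above $-U$.

{\it Gather on $X$.} All inner items that are not on $X$ move to $X$, one by one. This is valid if the outer load of $X$ is more than $D$ below every other outer load. Afterwards $X$ is still the only least loaded machine.

{\it Run.} Suppose that $Q$ and the ordinary machines are at level $\lambda$, the outer load of $P$ is at least $\lambda+U$, and all inner items are on the inner source. We replay the inner program. The loads of $Q$ and the ordinary machines are those of the inner program plus $\lambda$, and $P$ is above all of them. As $P$ is never a target, all moves remain valid.

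{\it Cascade.} This follows a Run at level $\lambda$, and is empty if $q=0$. It requires that $P$ hold an item of size $qU$ and have outer load at least $\lambda+(q+1)U$. First $P$ sends that item to machine $q-1$. Then, for $i=q-1,\dots,1$, machine $i$ sends $c_i$ to machine $i-1$.

To check the Cascade, put $c_0=0$, $c_q=qU$ and $\beta_q=\beta_0=0$. Machine $i$ gains $c_{i+1}$ and loses $c_i$, so its outer load becomes
$$\lambda+\beta_i+c_{i+1}-c_i=\lambda+U+\beta_{i+1}.$$
Thus $P$ and the machines that have already received stay at loads of at least $\lambda+9D$, even after giving an item away. The other machines $X$ still have loads $\lambda+f_X\le\lambda+D$. By (\ref{order}), each move is therefore valid. After renumbering machine $i$ as $i+1$ modulo $q$, the ordinary machines are at level $\lambda+U$. Machine $Q$ remains at level $\lambda$.

\medskip
{\bf Stage 1.} Give $Q$ base load $\beta_Q-U/2$, and give $P$ base load $(R+q+1)U$. Besides the links, add one item of size $U/2$, $R-1$ items of size $U$ and, if $q\ge1$, $R-1$ items of size $qU$. For $t=0,\dots,R-1$, do the following.

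{\it STEP 1.} Load if $t=0$, and Cascade otherwise.

{\it STEP 2.} Gather on $Q$.

{\it STEP 3.} Send from $P$ to $Q$ an item of size $U/2$ if $t=0$, and of size $U$ otherwise.

{\it STEP 4.} Run.

The base load of $P$ meets all the requirements on $P$. During Load, the load of $Q$ is at least $-6D>-U$. After Step 1 the ordinary machines are at level $tU$, and the outer load of $Q$ is at most $tU-4D$. So Steps 2 and 3 are valid, and they bring $Q$ to level $tU$ with all inner items on it.

The result is a program of length at least $R(T+1)$, with at most $q+2R$ new items. Machine $P$ never receives and ends with the largest load, and $Q$ ends with the second largest.

\medskip
{\bf Stage 2.} Now $\beta$, $D$, $U$ and the links are defined afresh, from the result of Stage 1. Let $h_t=(R-t)(q+2)U$. Besides the links, add for each $0\le t\le R-2$ an item of size $qU$ (if $q\ge1$) and two items of sizes
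$$x_t=h_t-qU-U/2,\qquad y_t=x_t-U.$$
Note that $y_t>(q+2)U$. Give $Q$ base load $\beta_Q-\sum_t y_t$, and give $P$ base load $h_0-\sum_t(x_t+qU)$.

At the start, $P$ sends all the $y_t$ to $Q$. Before each of these moves the load of $Q$ is below $-(q+1)U$, so $Q$ is the only least loaded machine. Then we Load. The load of $P$ stays at least $h_0$ throughout. We have now reached the case $t=0$ of the following state:

\begin{quote}
$Q$ and the ordinary machines are at level $tU$, the outer load of $P$ is $tU+h_t$, and all inner items are on $P$.
\end{quote}

From this state, do the following.

{\it STEP 1.} Run. If $t=R-1$, stop.

{\it STEP 2.} Cascade.

{\it STEP 3.} Send $x_t$ from $P$ to $Q$.

{\it STEP 4.} Gather on $P$.

{\it STEP 5.} Send $y_t$ from $Q$ to $P$.

Steps 1 and 2 are valid since $h_t\ge(q+2)U$. After Step 2, $Q$ is the only least loaded machine, with load at most $tU+D$. Step 3 leaves $P$ with outer load $tU+5D$, so it is improving. All other outer loads are now at least $tU+9D$, so Step 4 is valid, and it leaves $P$ with load at most $tU+6D$.

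Step 5 leaves $Q$ at level $(t+1)U$, with load at least $tU+9D$, so it is valid as well. The outer load of $P$ becomes
$$tU+U/2+y_t=(t+1)U+h_{t+1}.$$
This is the state for $t+1$.

After the last Run the loads are pairwise distinct, and $P$ has the largest. So we have a program. It runs the result of Stage 1 a total of $R$ times and has at most $q+3R$ further items. \qed
\end{proof}

\begin{lemma}
For all $m\ge2$ and $R\ge1$, there is a program on $m$ machines with at most $(m-1)(m-2)+5R(m-1)$ items and length at least $R^{2m-2}$. Its sizes and base loads have $O(m\log(mR))$ bits.
\end{lemma}

\begin{proof}
Start with one machine and no items, and apply Lemma 4 for $q=0,\dots,m-2$. Each stage multiplies $D$ by a factor that is polynomial in $m$ and $R$. \qed
\end{proof}

\subsection{Main results}

\begin{theorem}
Best responses on identical machines satisfy the following bounds.

(a) $T(n)=n^{(1+o(1))\sqrt n}$. More precisely,
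$$\sqrt n\ln n-O(\sqrt n\ln\ln n)\le\ln T(n)\le\sqrt n\ln n+O(\sqrt n).$$

(b) For $2\le m\le\sqrt n/3$,
$$\Bigl(\frac{n}{8m}\Bigr)^{2m-2}\le T(n,m)\le\Bigl(\frac{6n}{m}\Bigr)^{2m-2}.$$
In particular, $T(n,m)=\Theta(n^{2m-2})$ for every fixed $m\ge2$.
\end{theorem}

\begin{proof}
Replacing the base loads in Lemma 5 by $m$ items gives at most $m^2+5Rm$ items in total. Hence, whenever $n\ge m^2+5m$,
\begin{equation}\label{low}
T(n,m)\ge\Bigl\lfloor\frac{n-m^2}{5m}\Bigr\rfloor^{2m-2}.
\end{equation}

(a) The upper bound is Lemma 3. For the lower bound, take $m=\lfloor(1-1/\ln n)\sqrt n\rfloor$. Then $n-m^2\ge n/\ln n$, and (\ref{low}) gives
$$\ln T(n)\ge(2m-2)\Bigl(\tfrac12\ln n-\ln\ln n-O(1)\Bigr)=\sqrt n\ln n-O(\sqrt n\ln\ln n).$$

(b) Apply Lemma 2 with $\mathcal R$ the set of all machines, so that $S=\emptyset$. By (\ref{est}),
$$T(n,m)\le F(m,n)\le\bigl(en/(m-1)\bigr)^{2m-2}\le(6n/m)^{2m-2}.$$
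For the lower bound, $(n-m^2)/(5m)\ge 8n/(45m)\ge3$. Rounding down loses at most a quarter of this number, so the base in (\ref{low}) is at least $n/(8m)$. \qed
\end{proof}

By condition (1) of Definition 1, the lower bounds hold however the agents break ties between machines. The next result shows that the subexponential upper bound fails if agents may choose any machine that improves their position.

\begin{theorem}
The longest sequence of improving moves with at most $n\ge3$ items on identical machines has length between $2^{\lfloor n/3\rfloor-1}$ and $n2^n$.
\end{theorem}

\begin{proof}
Let $S_k$ be the sum of the $k$ largest loads. An improving move replaces two loads by two loads strictly between them, with the same sum. So no $S_k$ increases. The sorted load vector changes, so some $S_k$ decreases. Each $S_k$ is the size of a set of items, and so takes at most $2^n$ values. It is constant for $k\ge n$. This proves the upper bound.

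For the lower bound, take any improving sequence with base loads, and define $D$ as in Lemma 4. Add a machine $P$ with base load $-3D$, and a machine $Q$ with base load 0 that holds a new item of size $5D$. Run the sequence, move all old items to $P$, and move the new item to $P$. Then return the old items to their initial machines and run the sequence again.

All these moves are improving. So one item and two machines double the length, at a cost of three items once base loads are replaced. Starting from a single move of one item between two machines proves the claim. \qed
\end{proof}

\section{Nash equilibrium in selfish bin covering}

The first question in \cite{cy09} concerns best-response algorithms that start from a rational partition and converge to an NE. Convergence itself depends on the order of play.

\begin{proposition}
Best responses in SBC can cycle, starting from a rational partition.
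\end{proposition}

\begin{proof}
Let $b=4$. Writing bins by their item sizes, consider
$$(\{2,2\},\{2,1\})\ \longrightarrow\ (\{2,2,1\},\{2\})\ \longrightarrow\ (\{2,1\},\{2,2\}).$$
The first mover raises its payoff from 0 to $1/5$, and the second from $2/5$ to $1/2$. Both moves are best responses. The same two agents can now move back in the same order. \qed
\end{proof}

Call an order {\it unpaid-first} if a paid agent moves only when no unpaid agent can improve.

\begin{theorem}
From a reasonable partition, best responses in any unpaid-first order reach an NE within $n+T(n)$ moves. The worst case over such orders is $n^{(1+o(1))\sqrt n}$, even if the initial partition must be rational.
\end{theorem}

\begin{proof}
If no bin is covered, all items are in one bin and nobody can improve. Otherwise the unpaid agents join covered bins, which takes at most $n$ moves.

From then on, moving to an empty bin pays nothing. An improving move of $j$ from $X$ to $Y$ has $s(X)-a_j>s(Y)\ge b$, so $X$ stays covered. The remaining moves are therefore exactly best responses on identical machines. This proves the upper bound.

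For the lower bound, take the program of Lemma 5 with $m\ge3$, source $P$ and base loads $\beta_X$. Define $D$ as in Lemma 4 and let $b=10D$. Represent $P$ by a bin of load $b+2D+\beta_P$, and every other machine $X$ by a bin of load $b+5D+\beta_X$. Each of these bins consists of two items whose sizes differ by at most 1. Both are smaller than $b$, so the bin is minimal covered. One more bin holds the items of the program and an extra item of size $3D$. It is uncovered, so the partition is rational.

Even with all items of the program, the bin of $P$ has load at most $b+3D$. The other covered bins have loads of at least $b+4D$. So the unpaid agents all move to the bin of $P$, if the extra item goes last. This is the initial state of the program, with all loads increased by $b+5D$.

There are at most $m^2+5Rm$ items in total. The choice of $m$ and $R$ in Theorem 1(a) completes the proof. \qed
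\end{proof}

In the {\it random order}, an agent is drawn uniformly at each step, and plays a best response if it can improve. Best responses keep a partition reasonable, since a move that uncovers a bin must cover the previously uncovered one. By Theorem 3, an NE is reachable from every reasonable partition. So the random order converges from such a partition with probability 1. Unlike on identical machines, it can be slow.

\begin{theorem}
For every $r\ge2$, there is a rational partition of $n=2r(r+1)$ items from which the random order makes at least $2^{r-1}$ moves in expectation. The items have only two sizes, both at most $n$.
\end{theorem}

\begin{proof}
Take $2r^2$ unit items and $2r$ large items of size $2r^2+1$, and let $b=2r^2+2$. Initially each large item shares a bin with one unit, and the other units form the uncovered bin. Let $h$ be the number of units in the uncovered bin. Initially $h\ge r$, and in an NE $h=0$.

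While $h\ge1$, each covered bin has exactly one large item, and there are only two kinds of moves. A unit may move to a covered bin with the fewest units. A large item may move to the uncovered bin if its own bin has more than $h$ units, and its own bin then becomes the uncovered one.

A covered bin with the fewest units has fewer than $r$ of them. So neither kind of move creates a covered bin with more than $r$ units. The covered bins hold $2r^2-h$ units in total, so at least $2r-h$ of them hold exactly $r$.

Suppose that $1\le h<r$. Only the $h$ unpaid agents can decrease $h$, and each decreases it by one. At least $2r-h>h$ large items would reset $h$ to $r$. So the next move that either decreases or resets $h$ is a decrease with probability at most $1/2$, whatever the history.

From $h=r-1$, the probability of reaching 0 before a reset is thus at most $2^{-(r-1)}$. The expected number of attempts is at least $2^{r-1}$. \qed
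\end{proof}

\section{Strong Nash equilibrium}

Here a migration is the formation of a new covered bin by a group whose members all strictly gain. A partition that admits no migration is an SNE. All agents prefer covered bins of smaller load, so the greedy argument of Farrell and Scotchmer \cite{fs88} for commonly ranked coalitions applies. We include it to complete the answer to the second question.

\begin{proposition}
From any partition, an SNE can be reached by at most $n/2$ migrations.
\end{proposition}

\begin{proof}
We fix bins one at a time. Let $E$ be the set of agents outside the fixed bins. While $s(E)\ge b$, let
$$\mu=\min\{s(G):G\subseteq E,\ s(G)\ge b\}.$$
If a current bin inside $E$ has load $\mu$, fix it. Otherwise every agent of $E$ is unpaid or in a bin of load above $\mu$. A subset of $E$ of total size $\mu$ can then migrate, and we fix its bin. Each fixed bin has at least two members, so there are at most $n/2$ migrations.

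At the end, any group $G$ with $s(G)\ge b$ meets a fixed bin. The earliest fixed bin that it meets has load at most $s(G)$. The members of $G$ in that bin would not gain, so $G$ cannot migrate. \qed
\end{proof}

\section{Modified strong Nash equilibrium}

\begin{definition}[\cite{cy09}]
Consider a rational partition with uncovered bin $H$. A {\em migration} moves a subset $E$ of a covered bin $B$ into $H$, where $s(B\setminus E)>s(H)$ and $H\cup E$ is minimal covered. The partition is an M-SNE if there is no migration.
\end{definition}

After a migration the partition is again rational, and its uncovered bin $B\setminus E$ has a larger load than $H$. So every sequence of migrations has length at most $2^n$.

With two bins, consecutive uncovered bins are disjoint, so the process is a walk in a disjointness graph. Plaut and Roughgarden \cite{pr20} used such walks for query lower bounds in fair division. We obtain a long forced walk with additive sizes, by the standard encoding of linear equations in a subset sum.

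\begin{theorem}
For every $k\ge2$, there is a rational partition of $12k+3$ items into two bins from which reaching an M-SNE takes exactly $2^k-2$ migrations. At each step only one migration is possible. The sizes have $O(k^2)$ bits.
\end{theorem}

\begin{proof}
Let $L=2^k-2$. For each $\rho\in\mathbb Z_3$ there is an item $p_\rho$, and there are four items $u_{\rho,i},\bar u_{\rho,i},v_{\rho,i},\bar v_{\rho,i}$ for each $0\le i<k$. We describe a set of items by 0/1 variables with the same names. Put $x_\rho=\sum_i2^iu_{\rho,i}$ and $y_\rho=\sum_i2^iv_{\rho,i}$. Consider the following equations, for all $\rho$ and $i$:
\begin{gather*}
p_0+p_1+p_2=1,\qquad u_{\rho,i}+\bar u_{\rho,i}=p_\rho,\qquad v_{\rho,i}+\bar v_{\rho,i}=p_\rho+p_{\rho-1},\\
y_\rho=x_\rho-x_{\rho-1}+Lp_{\rho-1}.
\end{gather*}

A solution has exactly one $\rho$ with $p_\rho=1$. It takes one item from each $u$-pair of index $\rho$, and one from each $v$-pair of index $\rho$ or $\rho+1$. With $x=x_\rho$, it satisfies $y_\rho=x$ and $y_{\rho+1}=L-x$. So there is exactly one solution $H(\rho,x)$ for each $\rho$ and each $0\le x\le L$, and there are no others. Each solution has $3k+1$ items.

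Two solutions with the same $\rho$ share $p_\rho$. The solutions $H(\rho,x)$ and $H(\rho+1,x')$ can only meet in the $v$-pairs of index $\rho+1$. They are disjoint exactly when $L-x$ and $x'$ have complementary binary digits, that is, when $x'=x+1$. Hence the only solutions disjoint from $H(\rho,x)$ are $H(\rho+1,x+1)$ and $H(\rho-1,x-1)$, where these exist.

Append a last equation saying that the set has $3k+1$ items. Write the resulting system of $g=O(k)$ equations as $Az=d$, and write $x_0+x_1+x_2=\sum_jw_jz_j$. Choose an integer $K=2^{O(k)}$ that bounds $\sum_jw_j$, all $|A_{ej}|$, and all $|(Az-d)_e|$ for 0/1 vectors $z$. Note that $K\ge L$. With $M=10K$, define
$$a_j=w_j+\sum_{e=1}^gM^eA_{ej},\qquad C=\sum_{e=1}^gM^ed_e.$$
Then $s(H(\rho,x))=C+x$. If a set $Z$ is not a solution and $e$ is the last equation that it violates, then
$$|s(Z)-C|\ge M^e-2KM^{e-1}>L.$$
So the solutions are exactly the sets with total size in $[C,C+L]$.

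All coefficients of the last equation are 1, so every size lies between $0.8M^g$ and $1.2M^g$. In particular every size exceeds $L$. The total size $W$ satisfies
$$W\ge0.8(12k+3)M^g>2.4(3k+1)M^g\ge2(C+L).$$
Let $b=W-C-L$, which exceeds $C+L$ and every item size. Each solution is uncovered. Its complement has load in $[b,b+L]$, and so is minimal covered.

Suppose that the two bins are $H(\rho,x)$ and its complement. A migration produces an uncovered bin $H'$ that is disjoint from $H(\rho,x)$ and satisfies $C+x<s(H')\le W-b=C+L$. Hence $H'=H(\rho+1,x+1)$. Conversely, this migration is allowed whenever $x<L$. Starting from $H(0,0)$, there are therefore exactly $L$ migrations, all forced. \qed
\end{proof}

\section{Further discussions}

On identical machines, the worst-case number of moves depends on how much freedom the agents have:

\begin{center}
\begin{tabular}{ccccc}
largest item first, & & any order, & & any order,\\
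best responses & & best responses & & improving moves\\[2pt]
$O(n)$ & $\ll$ & $n^{(1+o(1))\sqrt n}$ & $\ll$ & $2^{\Theta(n)}$
\end{tabular}
\end{center}

In SBC, one uncovered bin is enough to cause cycles and to make the random order superpolynomial. Some questions remain open.

1. To find the second-order term of $\ln T(n)$. Theorem 1 places it between $-O(\sqrt n\ln\ln n)$ and $O(\sqrt n)$.

2. To decide whether a simple rule, such as smallest unsatisfied item first, attains $n^{(1-o(1))\sqrt n}$. Our order of play is tailored to the instance.

3. To decide whether the random order in SBC always converges from a reasonable partition in subexponential expected time.

\end{document}
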